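# When Small Queries Fail: Query Size in Dynamic and Streaming Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent dynamic algorithms for Unconstrained Submodular Maximization (USM) beat the ratio $1/4$ of a random set with sublinearly many queries per update. Their queries, however, contain up to all $n$ elements. We ask how far these queries can be shrunk. For every fixed $0<\alpha\le 0.264$, we prove that the best ratio achievable with subexponentially many queries of size at most $\alpha n$ tends to exactly
$$\frac14+\frac{\alpha^2}{4-8\alpha}.$$
The impossibility holds even offline. It is matched, up to any fixed $\epsilon>0$, by an incremental algorithm with constant amortized query complexity, and by a two-pass streaming algorithm with memory $\alpha n$ and write-only output. If the number of queries is unlimited, the advantage over $1/4$ grows from $\Theta(\alpha^2)$ to $\Theta(\alpha)$. Finally, if a query costs time proportional to its size, then beating $1/4$ by a constant requires $\Omega(n/\log n)$ amortized update time, preprocessing included.

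## 1 Introduction

A function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ on an $n$-element ground set is *submodular* if the gain from adding an element never increases as the set grows. USM asks for a set of maximum value, given an oracle for $f$. A uniformly random set is a $1/4$-approximation and needs no queries [FMV11]. The double greedy algorithm achieves $1/2$ with $O(n)$ queries [BFNS15], and any larger constant requires exponentially many [FMV11].

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [BGH+26] introduced dynamic USM. With $O(\sqrt n)$ amortized queries, they obtain ratio $0.3$ under insertions or under deletions in a known order, and ratio $9/34\approx0.264$ under both kinds of update when deletion times are known. They present USM as a problem that has dynamic algorithms but no streaming algorithms, since a good solution may be too large to store.

That obstacle concerns only the output. If the solution can be written to an output stream, the random set needs almost no memory. A second obstacle remains: a streaming algorithm can evaluate $f$ only on sets that it holds. The algorithms of [BGH+26] evaluate $f$ on about half of the elements at each update, and on all of them at each rebuild. This leads to our question: *how large must the queries be in order to beat a random set?*

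Define the continuous increasing function
$$\rho(\alpha)=\begin{cases}\dfrac{(1-\alpha)^2}{4(1-2\alpha)}=\dfrac14+\dfrac{\alpha^2}{4-8\alpha}, & 0\le\alpha\le\frac13,\\[2mm] \alpha, & \frac13\le\alpha\le\frac12,\end{cases}$$
and let $\alpha_0=(11-\sqrt{17})/26>0.264$.

**Theorem 1 (Informal).** *Fix $0<\alpha<1/2$ and $0<\epsilon\le 1/4$, and let $n$ be large.*

1. *No algorithm that makes $2^{o(n)}$ queries, each of size at most $\alpha n$, achieves ratio $\rho(\alpha)+\epsilon$.*
2. *If $\alpha\le\alpha_0$, queries of this size suffice for ratio $\rho(\alpha)-\epsilon$. This takes $O_{\alpha,\epsilon}(1)$ amortized queries in the incremental and known-order decremental settings. It also takes only two streaming passes with memory $\alpha n$ and write-only output.*
3. *With an unlimited number of queries of size at most $\alpha n$, the best ratio is $1/4+\Theta(\alpha)$.*
4. *Every $(1/4+\epsilon)$-approximation makes $\Omega_\epsilon(n/\log n)$ queries of size $\Omega(\epsilon n)$ in expectation on some input.*

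The lower bounds hold offline, and hence in all three models of [BGH+26]. They limit improvements to that work in two ways. First, with subexponentially many queries, ratio $9/34$ requires queries containing more than 19% of the ground set, and ratio $0.3$ requires more than 28.9%. In the incremental and known-order decremental settings, 19.1% and 30% respectively suffice (Corollary 17). Second, their sublinear query bound cannot become a sublinear time bound if each query must be written out.

We do not determine the exact threshold for $\alpha_0<\alpha<1$. In the fully dynamic setting, we match the lower bound only by recomputing after each update.

### 1.1 Our Techniques

**Hiding the harmful elements.** Let $a$ be the fraction of all elements that a set contains, and $b$ the fraction of a small hidden set $B$. For the function $a(1-b)$, the optimum is nearly $1$, while a set chosen without knowledge of $B$ gets at most $1/4$. However, small queries reveal $B$ through the term $-ab$. We add a product of two tent functions that cancels this term exactly when $a$ and $b$ are both small. The cost of this repair is the advantage $\rho(\alpha)-1/4$.

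**Overview of the algorithm.** We draw a sample $R$ at rate about $\alpha$ and add further elements at random. If $f$ were monotone, $R$ would have expected value at least about $\alpha\cdot\mathrm{OPT}$, which would give ratio $\rho(\alpha)$. Any shortfall comes from negative marginals inside $R$. Elements outside $R$ have the same negative marginals in expectation. We therefore test some of the added elements against $R$ and reject the negative ones. At the right testing rate, the gain cancels the shortfall.

**Unlimited queries.** If a random set is within a small multiple of $\alpha$ of its worst-case guarantee, then $f$ is almost additive on its optimal set. We show that the values on small sets then determine a good large set.

### 1.2 Related Work

Hajiaghayi [Haj26] removed the need to know deletion times. He obtains ratio $0.3177$ with $\widetilde O(\sqrt n)$ amortized queries, and $1/4+\Omega(K^{-2})$ with $\widetilde O_K(n^{1/K})$. These algorithms also use queries of linear size, and he notes that the bounds do not include the time to construct the queried sets. Part 4 of Theorem 1 shows that this distinction is unavoidable. Our Lemma 19 is a version of his observation that a nearly tight random set forces approximate modularity.

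The closest lower bound is due to Li, Feldman, Kazemi, and Karbasi [LFKK22]: ratio $1/4+\epsilon$ needs $\Omega(n/\log n)$ queries. Part 4 strengthens this, by the same kind of counting argument, to that many *large* queries. Hiding a random set through concentration is the method of [FMV11, Von13]. Buchbinder, Feldman, and Schwartz [BFS15] proved a $1/4$ barrier for online algorithms that must decide on each element when it arrives. Limits on query size have been studied under cardinality constraints, where queries are required to be feasible (e.g., [NTM+18]). We know of no earlier trade-off between query size and ratio for USM with unrestricted output.

Our algorithms draw on several known ideas. Testing the sign of a marginal against a random set comes from the nonadaptive algorithm of [FMV11], and extending a random sample is the approach of [BGH+26]. Our dynamic reduction uses subsampling to handle non-monotonicity, as in [FKK18], and discards old elements after geometric growth, as in [Kuh21].

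### 1.3 Preliminaries

Write $f(e\mid S)=f(S\cup\{e\})-f(S)$, $x^+=\max(x,0)$, and $x^-=\max(-x,0)$. The random set $A(p)$ contains each element of $A$ independently with probability $p$.

**Definition 2 (USM).** *For a non-negative submodular $f$ and $U\subseteq\mathcal V$, let $\mathrm{opt}(U)=\max_{S\subseteq U}f(S)$ and $\mathrm{OPT}=\mathrm{opt}(\mathcal V)$. A randomized algorithm has ratio $c$ if its output has expected value at least $c\cdot\mathrm{OPT}$ for every such $f$.*

**Definition 3 (Query size).** *An algorithm is $s$-bounded if every set it queries has at most $s$ elements. Its output may have any size.*

**Dynamic models.** We use the models of [BGH+26]. The update sequence is oblivious and $n$ is the total number of elements. At each time $t$, the ratio is measured against $\mathrm{opt}(V_t)$, where $V_t$ is the set of present elements. Amortized costs include preprocessing. Making all $n$ elements present turns any dynamic algorithm into an offline one, so it suffices to prove lower bounds offline.

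**Streaming model.** An algorithm with memory $s$ holds at most $s$ elements, including the one being read. It may query subsets of these elements and append any of them to a write-only output. Such an algorithm is $s$-bounded, whatever its number of passes.

**Lemma 4 (Lemma 2.3 of [FMV11]).** *If $g$ is submodular and $A(p)$, $B(q)$ are sampled independently, then*
$$\mathbb E\,g(A(p)\cup B(q))\ge(1-p)(1-q)g(\emptyset)+p(1-q)g(A)+(1-p)q\,g(B)+pq\,g(A\cup B).$$

Applying the lemma to $f$ and to $f(O\cup\cdot)$ gives, for all $O,U\subseteq\mathcal V$,
$$\mathbb E f(O(p))\ge p f(O),\qquad \mathbb E f(O\cup U(p))\ge(1-p)f(O),\qquad \mathbb E f(\mathcal V(\tfrac12))\ge\tfrac14f(O).\tag{1}$$
We also use subadditivity, $f(A\cup B)\le f(A)+f(B)$, which follows from submodularity and non-negativity.

**Fact 5 ([Hoe63]).** *Fix $S\subseteq\mathcal V$ and $\delta>0$, and let $B$ be a uniformly random $k$-subset of $\mathcal V$. Each of the events $|S\cap B|/k\ge|S|/n+\delta$ and $|S\cap B|/k\le|S|/n-\delta$ has probability at most $e^{-2\delta^2k}$.*

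## 2 The Lower Bounds

We begin with a building block shared by all our hard instances.

### 2.1 Functions with a Hidden Set

Call $\Phi:[0,1]^2\to[0,1]$ *admissible* if it is concave in each variable separately and
$$\Phi(a',b')-\Phi(a',b)-\Phi(a,b')+\Phi(a,b)\le0\qquad\text{whenever }a\le a',\ b\le b'.\tag{2}$$
For a nonempty $B\subseteq\mathcal V$, define
$$f_B(S)=\Phi\left(\frac{|S|}{n},\frac{|S\cap B|}{|B|}\right).$$

**Lemma 6.** *If $\Phi$ is admissible, then $f_B$ is non-negative and submodular.*

*Proof.* By concavity and (2), the increment of $\Phi$ along a fixed positive step in either coordinate is non-increasing in both coordinates of the starting point. The marginal of an element outside $B$ is one such increment. The marginal of an element of $B$ is the sum of two. Both coordinates are non-decreasing in $S$, so all marginals are non-increasing in $S$. □

### 2.2 Subexponentially Many Small Queries

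#### 2.2.1 Construction

For $0<\beta\le1/2$, let
$$\psi(x)=\min\left\{x,\ \frac{\beta}{1-\beta}(1-x)\right\},\qquad \Phi(a,b)=a(1-b)+\psi(a)\psi(b).$$
On $[0,1]$ the function $\psi$ is concave and $1$-Lipschitz. It satisfies $0\le\psi(x)\le x$, with $\psi(x)=x$ for $x\le\beta$.

#### 2.2.2 Analysis

**Theorem 7.** *Let $n\ge2$, $0<\alpha<\beta\le1/2$, and $\delta=\beta-\alpha$. An $\alpha n$-bounded algorithm that makes at most $Q$ queries in expectation on every input has ratio at most*
$$\frac{\rho(\beta)+Qe^{-2\delta^3n}}{1-\delta-1/n}.$$

Taking $\delta$ to be a small constant gives part 1 of Theorem 1.

*Proof.* We use the properties of $\Phi$ established in Lemmas 8 and 9 below. Let $B$ be a uniformly random set of size $k=\lceil\delta n\rceil$. By Lemmas 6 and 8, $f_B$ is a valid input with values in $[0,1]$. Its optimum is at least
$$f_B(\mathcal V\setminus B)=1-k/n\ge1-\delta-1/n.$$

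Run the algorithm with the same random bits on $f_B$ and on the function $f_0(S)=|S|/n$. The queries and the output $T$ of the run on $f_0$ are independent of $B$.

Each query $S$ of that run has $|S|/n\le\alpha$. By Lemma 8, $f_B(S)=f_0(S)$ unless $|S\cap B|/k>\beta$. By Fact 5 and a union bound, the two runs differ with probability at most $Qe^{-2\delta^3n}$.

Now fix $T$ and put $a=|T|/n$. The mean of $|T\cap B|/k$ is $a$, and $\Phi$ is concave in its second variable. Jensen's inequality and Lemma 9 give
$$\mathbb E_B f_B(T)\le\Phi(a,a)\le\rho(\beta).$$
Thus the algorithm's expected value on $f_B$, averaged over $B$, is at most $\rho(\beta)+Qe^{-2\delta^3n}$. The same bound therefore holds for some fixed $B$. □

**Lemma 8.** *The function $\Phi$ is admissible, $\Phi(a,0)=a$ for all $a$, and $\Phi(a,b)=a$ whenever $a,b\le\beta$.*

*Proof.* We have $0\le\Phi(a,b)\le a(1-b)+ab=a$. The upper bound is an equality if $b=0$ or if $a,b\le\beta$. Separate concavity holds because $\psi$ is concave and non-negative. The left side of (2) equals
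$$-(a'-a)(b'-b)+(\psi(a')-\psi(a))(\psi(b')-\psi(b)),$$
which is non-positive because $\psi$ is $1$-Lipschitz. □

**Lemma 9.** *For every $a\in[0,1]$, we have $\Phi(a,a)\le\rho(\beta)$.*

*Proof.* For $a\le\beta$ we have $\Phi(a,a)=a\le\Phi(\beta,\beta)$, so assume $a\ge\beta$. Put $u=1-a\le1-\beta$. Then
$$\Phi(a,a)=u(1-u)+\frac{\beta^2}{(1-\beta)^2}u^2=u-\frac{1-2\beta}{(1-\beta)^2}u^2.$$
If $\beta\le1/3$, the maximum of this quadratic over all real $u$ is $\rho(\beta)$. If $\beta\ge1/3$, its derivative on $[0,1-\beta]$ is at least $(3\beta-1)/(1-\beta)\ge0$. Its maximum on that interval is then $\Phi(\beta,\beta)=\beta$. □

### 2.3 Total Query Size

#### 2.3.1 Construction

Our second function hides $B$ from every small query. For $0<\alpha\le1/2$, let
$$\Psi_\alpha(a,b)=a-b\cdot\frac{(a-\alpha)^+}{1-\alpha}.$$

**Lemma 10.** *The function $\Psi_\alpha$ is admissible, and it is affine in $b$ with slope in $[-1,0]$. It equals $a$ if $a\le\alpha$ or $b=0$. Moreover, $\Psi_\alpha(a,a)\le\frac1{4(1-\alpha)}$ for all $a$.*

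*Proof.* The function $(a-\alpha)^+/(1-\alpha)$ is convex and non-decreasing, and lies in $[0,a]$. This gives all claims but the last. For the last, $\Psi_\alpha(a,a)\le a-a(a-\alpha)/(1-\alpha)=a(1-a)/(1-\alpha)$. □

#### 2.3.2 Analysis

**Theorem 11.** *Fix $0<\epsilon\le1/4$, put $\gamma=\epsilon/10$, and let $n$ be sufficiently large. On some input, any algorithm with ratio $1/4+\epsilon$ makes more than $\gamma^4n/\ln(n+1)$ queries of size greater than $\gamma n$ in expectation.*

*Consequently, if querying $S$ costs $|S|$, every dynamic algorithm with this ratio has expected amortized cost $\Omega(\epsilon^5n/\log n)$.*

*Proof.* Call a query *large* if its size exceeds $\gamma n$, and suppose the first claim fails. Build $f_B$ from $\Psi_\gamma$, with $B$ uniformly random of size $k=\lceil\gamma n\rceil$. Let $L=\gamma^3n/\ln(n+1)$. By Markov's inequality, the algorithm makes more than $L$ large queries with probability at most $\gamma$.

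Fix the random bits. The answer to a small query does not depend on $B$, and a large query has at most $k+1\le n+1$ possible answers. As $B$ varies, the runs with at most $L$ large queries therefore produce at most $(n+1)^L=e^{\gamma^3n}$ different outputs.

By Fact 5, with probability at least $1-e^{-\gamma^3n}$, every one of these sets $T$ satisfies $|T\cap B|/k\ge|T|/n-\gamma$. By Lemma 10, each then has value at most $\frac1{4(1-\gamma)}+\gamma$. Since $f_B\le1$, the algorithm's expected value is at most
$$\frac1{4(1-\gamma)}+2\gamma+e^{-\gamma^3n}\le\frac14+3\gamma.$$
On the other hand, $\mathrm{OPT}\ge1-k/n\ge1-2\gamma$. The assumed ratio gives expected value at least $(1/4+10\gamma)(1-2\gamma)\ge1/4+9\gamma$, a contradiction.

For the second claim, the large queries have expected total size more than $\gamma^5n^2/\ln(n+1)$, and there are at most $2n$ updates. □

The second claim concerns queries that are written out in full. It does not apply to an oracle that lets the algorithm edit a previously queried set at unit cost.

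## 3 The Matching Algorithms

### 3.1 An Offline and Streaming Algorithm

#### 3.1.1 Algorithm Description

The algorithm takes a set $U\subseteq\mathcal V$ and parameters $p,q\in(0,1)$ that satisfy
$$\kappa:=(1-q)^2p\ \le\ q(1-p).\tag{3}$$

> **Algorithm 1: SampleAndTest$(U,p,q)$**
>
> 1. Label each $e\in U$ independently: *sampled* with probability $p$, *tested* with probability $\kappa$, *free* with probability $q(1-p)-\kappa$, and *discarded* otherwise.
> 2. Let $R$ be the set of sampled elements.
> 3. Return $R$, all free elements, and all tested elements $e$ with $f(e\mid R)\ge0$.

It makes at most $|U|+1$ queries, each of size at most $|R|+1$.

#### 3.1.2 Analysis

**Theorem 12.** *Fix $0<\alpha\le\alpha_0$ and $\epsilon>0$, and let $n$ be sufficiently large. There is an $\alpha n$-bounded algorithm that, given $U\subseteq\mathcal V$, makes at most $|U|+1$ queries and returns a subset of $U$ with expected value at least $(\rho(\alpha)-\epsilon)\,\mathrm{opt}(U)$. With write-only output, it runs in two passes with memory $\alpha n$, or in one pass with memory $2\alpha n$.*

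*Proof.* Choose $0<p<\alpha$ with $\rho(p)\ge\rho(\alpha)-\epsilon/2$, and set
$$q=\frac{1-3p}{2-4p},\qquad\text{so that}\qquad 1-q=\frac{1-p}{2-4p}.$$
Condition (3) becomes $13p^2-11p+2\ge0$, which holds because $p\le\alpha_0$. By Lemma 13 below, the ratio is at least
$$(1-q)\bigl(p+q(1-2p)\bigr)=(1-q)\frac{1-p}{2}=\rho(p).$$

With two passes, store $R$ in the first pass. In the second, draw the labels of the other elements conditioned on not being sampled, and process each on arrival. With one pass, output the free elements on arrival, store the sampled and tested elements, and run the tests at the end.

Abort if the bound on query size or memory is about to be violated. Since $p<\alpha$ and $p+\kappa<2\alpha$, a Chernoff bound shows that this has probability $o(1)$, uniformly in $U$. Aborting therefore loses only $o(1)\cdot\mathrm{opt}(U)$. □

**Lemma 13 (Approximation Guarantee).** *Under condition (3), the output $T$ of Algorithm 1 satisfies*
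$$\mathbb E f(T)\ge\bigl((1-q)^2p+q(1-q)(1-p)\bigr)\,\mathrm{opt}(U).$$

*Proof.* Let $O$ be an optimal subset of $U$, and define
$$M=\sum_{e\in U}\mathbb E\bigl[f(e\mid R\setminus\{e\})^-\bigr].$$
We will use twice that the label of $e$ is independent of $R\setminus\{e\}$.

First consider the sample. By submodularity,
$$f(R)\ge f(R\cap O)+\sum_{e\in R\setminus O}f(e\mid R\setminus\{e\})\ge f(R\cap O)-\sum_{e\in R}f(e\mid R\setminus\{e\})^-.$$
Taking expectations and using (1),
$$\mathbb E f(R)\ge pf(O)-pM.\tag{4}$$

Next, let $X$ be the set of all sampled, tested, and free elements. Given $R$, each element of $U\setminus R$ lies in $X$ independently with probability $q$. Apply Lemma 4 to $f(R\cup\cdot)$ and the sets $O$ and $U\setminus O$, and drop two non-negative terms. Together with (1) and (4), this gives
$$\begin{aligned}\mathbb E f(X)&\ge(1-q)^2\,\mathbb E f(R)+q(1-q)\,\mathbb E f(R\cup O)\\&\ge\bigl((1-q)^2p+q(1-q)(1-p)\bigr)f(O)-\kappa M.\end{aligned}\tag{5}$$

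Finally, $X\setminus T$ consists of the tested elements with negative marginal. Since $R\subseteq T$, submodularity gives
$$f(X)\le f(T)+\sum_{e\in X\setminus T}f(e\mid R)=f(T)-\sum_{e\text{ tested}}f(e\mid R)^-.$$
Hence $\mathbb E f(T)\ge\mathbb E f(X)+\kappa M$. Substituting (5) completes the proof. □

### 3.2 Incremental and Decremental Algorithms

#### 3.2.1 Setting

Elements $e_1,\dots,e_n$ are inserted in order, and $V_t=\{e_1,\dots,e_t\}$. The known-order decremental setting reduces to this one. During preprocessing, insert the elements in reverse order of deletion and record the solutions. Then report them in reverse.

#### 3.2.2 Algorithm Description

A sparse sample $C$ tells us when the optimum may have grown, and only then do we call an offline algorithm $\mathcal A$ with fresh random bits. Fix $0<\delta<1/3$ and put $\eta=\delta^2$.

> **Algorithm 2: LazyRebuild**
>
> Initialize $C_0=U_0=\mathrm{Sol}=\emptyset$, $W_0=f(\emptyset)$, and $r=0$. On the insertion of $e_t$:
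>
> 1. Set $w_t=f(e_t\mid C_{t-1})^+$ and $W_t=W_{t-1}+w_t$.
> 2. Obtain $C_t$ from $C_{t-1}$ by adding $e_t$ with probability $\delta$.
> 3. If $W_t>(1+\eta)W_r$, rebuild: set $r=t$, $U_r=\{e_i: 1\le i\le r,\ W_i>\eta W_r\}$, and $\mathrm{Sol}=\mathcal A(U_r)$.
> 4. Report $\mathrm{Sol}$.

#### 3.2.3 Analysis

**Theorem 14.** *Fix $0<\alpha\le\alpha_0$ and $\epsilon>0$, and let $n$ be sufficiently large. In the incremental and known-order decremental settings, there is an $\alpha n$-bounded algorithm with ratio $\rho(\alpha)-\epsilon$ and $O_{\alpha,\epsilon}(1)$ amortized queries per update.*

*Proof.* Let $\mathcal A$ be the algorithm of Theorem 12 with error $\epsilon/3$, and set $\delta=\min(\epsilon/9,\alpha/2)$. Lemmas 15 and 16 give ratio at least $\rho(\alpha)-2\epsilon/3$ and the query bound. To enforce the size bound, stop querying and report $\emptyset$ once $|C_t|+1>\alpha n$. This has probability $o(1)$, so it lowers the ratio by $o(1)$. □

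**Lemma 15 (Approximation Guarantee).** *If $\mathcal A$ has ratio $c$ on every $U\subseteq\mathcal V$, then Algorithm 2 has ratio $c(1-3\delta)$.*

*Proof.* Fix $t$, and let $r$ be the value of that variable after update $t$. Since $\mathcal A$ uses fresh random bits, it suffices to show that $\mathbb E\,\mathrm{opt}(U_r)\ge(1-3\delta)\,\mathrm{opt}(V_t)$.

By submodularity, the set $\{e_i\in C_t:w_i>0\}$ has value at least $f(\emptyset)+\sum_{e_i\in C_t}w_i$. The event $e_i\in C_t$ is independent of $w_i$, so
$$\delta\,\mathbb E W_t\le\mathrm{opt}(V_t).\tag{6}$$

Let $O$ be an optimal subset of $V_t$, and put $Y=O\cup C_t$. Add the elements of $Y$ in order of arrival. Each $e_i\in Y$ is added to a superset of $C_{i-1}$, so its marginal is at most $w_i$. Therefore $f(Y\cap V_j)\le W_j$ for all $j\le t$, and
$$f(Y)-f(Y\cap V_r)\le W_t-W_r\le\eta W_t.$$

Since $W$ is non-decreasing, $V_r\setminus U_r$ is a prefix $V_j$. If this prefix is nonempty, then $W_j\le\eta W_r$, and subadditivity gives
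$$f(Y\cap V_r)\le f(Y\cap V_j)+f(Y\cap U_r)\le\eta W_t+\mathrm{opt}(U_r).$$
If it is empty, the last bound holds trivially. Thus $\mathrm{opt}(U_r)\ge f(Y)-2\eta W_t$ for every outcome. By (1) and (6),
$$\mathbb E\,\mathrm{opt}(U_r)\ge(1-\delta-2\eta/\delta)\,\mathrm{opt}(V_t)=(1-3\delta)\,\mathrm{opt}(V_t).\qquad\square$$

**Lemma 16 (Query Complexity).** *If $\mathcal A(U)$ makes $O(|U|+1)$ queries, then Algorithm 2 makes $O(\delta^{-2}\log(1/\delta))$ amortized queries per update.*

*Proof.* Step 1 uses two queries. The element $e_i$ takes part in a rebuild at time $r$ only if $0<W_i\le W_r<W_i/\eta$. Between consecutive rebuilds, $W$ grows by a factor greater than $1+\eta$. Hence $e_i$ takes part in at most $1+\log_{1+\eta}(1/\eta)$ rebuilds. □

Taking $\mathcal A$ to be double greedy [BFNS15] gives ratio $1/2-\epsilon$ with $O_\epsilon(1)$ amortized queries of size at most $n$. So in these two settings, the cost bound of Theorem 11 is tight up to a factor $O(\log n)$ for every fixed ratio in $(1/4,1/2)$.

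**Corollary 17.** *Consider $\alpha n$-bounded algorithms with $2^{o(n)}$ queries in the incremental or known-order decremental setting, for large $n$. Ratio $9/34$ is impossible if $\alpha<(3\sqrt2-1)/17\approx0.1907$, and achievable if $\alpha$ exceeds this value. Ratio $0.3$ is impossible if $\alpha<(\sqrt6-1)/5\approx0.2899$, and achievable if $\alpha\ge0.3$.*

*Proof.* The two irrational values solve $\rho(\alpha)=9/34$ and $\rho(\alpha)=0.3$. Theorems 7 and 14 give the first three claims. For the last, take $p=0.299$ and $q=0.244$. Condition (3) holds because $\kappa<0.171<q(1-p)$, and the ratio in Lemma 13 exceeds $0.3001$. The proofs of Theorems 12 and 14 apply to these parameters with arbitrarily small loss. □

## A An Unlimited Number of Small Queries

### A.1 Setting

The algorithm now knows $f$ on every set of size at most $s$, where $2\le s\le n/2$, and has unlimited computation. Put $\alpha=s/n$, $h=\lfloor s/2\rfloor$, and $\mu=h/n$, so that $\alpha/3\le\mu\le1$.

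For a non-negative submodular $g$, define its *slack* as
$$\Delta(g)=\mathbb E\,g(\mathcal V(\tfrac12))-\tfrac14\max g\ \ge0.$$
Call $g$ *flat* if $\Delta(g)\le\frac{\mu}{480}\max g$.

### A.2 Algorithm Description

> **Algorithm 3: Extrapolate**
>
> 1. Find a flat function $f'$ that agrees with $f$ on all sets of size at most $s$. If there is none, return $\mathcal V(1/2)$.
> 2. Take a maximizer $O'$ of $f'$ and order it arbitrarily. For $e\in O'$, let $\ell'(e)$ be the marginal of $e$ under $f'$ with respect to its predecessors in $O'$.
> 3. Let $T=\{e\in O':\ell'(e)\ge f'(O')/(4n)\}$.
> 4. Return $T$ with probability $\mu/240$, and $\mathcal V(1/2)$ otherwise.

For each choice of maximizer, step 1 is a finite linear feasibility problem.

### A.3 Analysis

**Theorem 18.** *For $2\le s\le n/2$ and $\alpha=s/n$, the best ratio of an $s$-bounded algorithm with unlimited queries lies between*
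$$\frac14+\frac{\alpha}{3000}\qquad\text{and}\qquad\frac1{4(1-\alpha)(1-1/n)}\le\frac14+\frac{3\alpha}2.$$

*Proof.* For the impossibility, build $f_B$ from $\Psi_\alpha$, where $B$ consists of one uniformly random element. By Lemma 10, no answer depends on $B$, so the output is independent of $B$. Since $\Psi_\alpha$ is affine in $b$, an output of size $an$ has expected value $\Psi_\alpha(a,a)\le\frac1{4(1-\alpha)}$. The optimum is at least $1-1/n$. The final inequality in the statement follows from $1/n\le\alpha/2$ and $\alpha\le1/2$.

For Algorithm 3, there are two cases.

*Case 1: $f$ is not flat.* The random set alone gives ratio at least
$$\left(1-\frac{\mu}{240}\right)\left(\frac14+\frac{\mu}{480}\right)\ge\frac14+\frac{\mu}{1000}.$$

*Case 2: $f$ is flat.* Then step 1 finds some $f'$. By Lemma 20 below and (1), the ratio is at least
$$\left(1-\frac{\mu}{240}\right)\frac14+\frac{\mu}{240}\cdot\frac12=\frac14+\frac{\mu}{960}.$$

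In both cases, $\mu\ge\alpha/3$ completes the proof. □

**Lemma 19.** *Let $g$ be non-negative and submodular, let $O$ be an ordered maximizer of $g$, and let $D\subseteq\mathcal V\setminus O$. For $e\in O$, put $\ell_D(e)=g(e\mid D\cup O_{<e})$, where $O_{<e}$ is the set of predecessors of $e$. Extend $\ell_D$ additively to subsets of $O$. Then for every $S\subseteq O$,*
$$\ell_D(S)\le g(S\cup D)\le\ell_D(S)+16\Delta(g).$$

*Proof.* For $Y\subseteq\mathcal V\setminus O$, define
$$J(Y)=\mathbb E\,g(O(\tfrac12)\cup Y)-\tfrac12\bigl(g(Y)+g(O\cup Y)\bigr).$$
Lemma 4 shows that $J(Y)\ge0$.

Let $\bar D=\mathcal V\setminus(O\cup D)$. Apply Lemma 4 to the function $Y\mapsto\mathbb E\,g(O(\frac12)\cup Y)$ and the sets $D$ and $\bar D$. After dropping non-negative terms, we obtain
$$\mathbb E\,g(\mathcal V(\tfrac12))\ge\tfrac14J(D)+\tfrac18g(D)+\tfrac18\bigl(g(O)+g(O\cup D)+g(O\cup\bar D)\bigr).$$
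Submodularity and non-negativity give $g(O\cup D)+g(O\cup\bar D)\ge g(O)$. Hence $2J(D)+g(D)\le8\Delta(g)$.

Now consider $d(S)=g(S\cup D)-g(D)-\ell_D(S)$ on subsets of $O$. This function is submodular. It is non-negative because each $e\in S$ has marginal at least $\ell_D(e)$ with respect to $D\cup(S\cap O_{<e})$. This proves the first inequality.

Since $\ell_D(O)=g(O\cup D)-g(D)$, we have $\mathbb E\,d(O(\frac12))=J(D)$. The last inequality of (1), applied to $d$, gives $d(S)\le4J(D)$. Therefore
$$g(S\cup D)-\ell_D(S)\le g(D)+4J(D)\le16\Delta(g).\qquad\square$$

**Lemma 20.** *If $f$ and $f'$ are flat and agree on all sets of size at most $s$, then the set $T$ in Algorithm 3 satisfies $f(T)\ge\mathrm{OPT}/2$.*

*Proof.* Let $O$ maximize $f$, and write $m=f(O)$, $m'=f'(O')$, and $\theta=1/30$. We may assume $m>0$. The additive error in Lemma 19 is at most $\theta\mu m$ for $f$ and at most $\theta\mu m'$ for $f'$. In particular, taking $S=\emptyset$, every set disjoint from $O$ has $f$-value at most $\theta\mu m$, and every set disjoint from $O'$ has $f'$-value at most $\theta\mu m'$.

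Let $\ell_D$ denote the weights of Lemma 19 for $f$. The weights $\ell'$ are those for $f'$ with $D=\emptyset$. Let $H$ be a uniformly random $h$-subset of $\mathcal V$.

*The optimum of $f'$ is large.* The two functions agree on $O\cap H$. By Lemma 19 and subadditivity,
$$\begin{aligned}\mu(1-\theta)m&\le\mu\,\ell_\emptyset(O)\le\mathbb E f(O\cap H)=\mathbb E f'(O\cap H)\\&\le\mathbb E f'(O\cap O'\cap H)+\mathbb E f'((O\setminus O')\cap H)\\&\le\mu\,\ell'(O\cap O')+2\theta\mu m'.\end{aligned}$$
Since $\ell'(O\cap O')\le f'(O\cap O')\le m'$, we get $m'\ge\frac{1-\theta}{1+2\theta}\,m\ge0.9m$.

*Few elements of $T$ lie outside $O$.* Put $A=T\cap O$ and $D=T\setminus O$. If $D$ had a subset $D_0$ of size $h$, then
$$\mu m'/4\le\ell'(D_0)\le f'(D_0)=f(D_0)\le\theta\mu m.$$
This contradicts $m'\ge0.9m$. Hence $|D|<h$.

*The value of $T$ is large.* The set $(A\cap H)\cup D$ is contained in $O'$ and has at most $2h\le s$ elements. Applying Lemma 19 to both functions, and using $\ell'(D)\ge0$, we obtain
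$$\mu\,\ell_D(A)+\theta\mu m\ge\mathbb E f((A\cap H)\cup D)=\mathbb E f'((A\cap H)\cup D)\ge\mu\,\ell'(A)+\ell'(D)\ge\mu\,\ell'(T).$$
The elements of $O'\setminus T$ have total weight at most $m'/4$, so $\ell'(T)\ge(3/4-\theta)m'$. Therefore
$$f(T)\ge\ell_D(A)\ge\ell'(T)-\theta m\ge\bigl(0.9\,(3/4-\theta)-\theta\bigr)m>m/2.\qquad\square$$
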